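# A square law for visualizable regression trees and their forests

Claude

*Autonomous unpublished manuscript*

A regression tree with two regressors in each leaf can be displayed with contour plots, but an average of many such trees cannot. We ask how much prediction accuracy the average can gain. With error measured as a fraction of the variance of the regression function, we prove that the error of the forest is asymptotically at least the square of the error of one of its trees. This holds for every rule for choosing axis-parallel splits and regressors, including rules that reuse the responses. We assume a fixed number of predictors with density bounded above and below on a cube, a Hölder regression function, and errors with bounded density and exponential tails. The leaves must have comparable sizes, and their size and number must exceed a power of log *n*. They are fitted by least squares to the full sample or to a subsample of at least half of it. The inequality is asymptotically an equality for some forests in the linear model. We also show that, for uniformly distributed predictors, a plain average of piecewise linear trees attains the minimax rate for functions with four derivatives, up to the boundary.

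**Keywords:** Bagging, interpretability, least squares, piecewise linear, random forest

## 1. Introduction

Breiman (1996) described bagging as an exchange, in which the user gives up an interpretable tree and receives a more accurate prediction. This leaves open the rate of exchange. How much more accurate can an average of trees be than the trees that go into it?

The question matters most for trees that are designed to be looked at. Kim *et al.* (2007) fit a linear model with one or two regressors in each leaf, so that the fitted function can be read from a tree diagram and a few plots. Over 52 datasets, the geometric mean of the root mean squared error of their two-regressor trees was 0.90 times that of linear regression. The best averaging method in their study reached 0.80. They also proved a consistency theorem, but consistency places no limit on this gap.

Let $g$ be the regression function and let $V=\operatorname{Var}g(X)$. Let $R_T$ and $R_F$ be the mean squared errors, for estimating $g$ at a new point, of a randomized tree and of its forest. Jensen's inequality gives $R_F\le R_T$. Our subject is the reverse inequality

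$$\frac{R_F}{V}\ \ge\ \{1-o(1)\}\Big(\frac{R_T}{V}\Big)^2, \tag{1}$$

which we call the *square law*. In large samples, it says that if a forest leaves 1% of the signal variance unexplained, a tree drawn from it leaves at most about 10% on average.

The goal of this paper is to establish three facts, under the distributional conditions (A1)–(A3) of Section 2.

(i) The square law holds for **every** method of growing a tree with two or more regressors per leaf. The leaves must have comparable sizes, and their size and number must exceed a power of $\log n$ (Theorem 3). The method may be greedy or globally optimized, may reuse the responses, and may even know $g$. It follows that no such forest of two-regressor trees escapes the curse of dimensionality, even when $g$ is linear.

(ii) Neither the exponent nor the constant in (1) can be improved (Theorem 1).

(iii) For uniformly distributed predictors and smooth $g$, averaging raises the approximation order of linear leaves from two to four on the whole cube (Theorem 4).

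The main difficulty is the reuse of the responses. A uniform law of large numbers over trees with $K$ leaves costs $K\log n/n$, which exceeds the variance of the tree itself. It therefore says nothing about trees grown to their best size or beyond, and those are the trees used in forests. We reduce the cost to $K/n$ *divided* by any power of $\log n$ (Theorem 2). We then show that two regressors per leaf prevent any splitting rule from pushing the error of a tree down to that level.

Section 2 defines the estimators and compares our approach with earlier work. Section 3 works out an example with equality. Section 4 proves the square law, Section 5 proves the fourth-order rate, and Section 6 concludes.

## 2. Regression trees and forests

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ lies in $Q=(0,1]^d$ and $d\ge2$ is fixed. Write $g(x)=E(Y\mid X=x)$ and $\epsilon=Y-g(X)$. We assume the following throughout.

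**(A1)** The density of $X$ lies between two positive constants.

**(A2)** The function $g$ is nonconstant and Hölder continuous with some exponent $\alpha\in(0,1]$.

**(A3)** The conditional density of $\epsilon$ given $X=x$ is bounded, and so is $E(e^{\kappa|\epsilon|}\mid X=x)$ for some $\kappa>0$, uniformly in $x$.

A *tree* $\hat g$ is any estimator obtained as follows.

*Step 1.* Independently of the data, draw a set $S$ of $s$ distinct indices, where $s\in[n/2,n]$ is nonrandom.

*Step 2.* Partition $Q$ into $K\le n$ leaves by recursive splits of the form $x_j\le z$, and choose a set of regressors for each leaf. Any measurable rule based on the observations in $S$ and on independent randomization is allowed.

*Step 3.* In each leaf, fit an intercept and the chosen regressors by least squares to the observations in $S$. Truncate predictions to $[-n,n]$.

The truncation serves only to keep expectations finite. The *forest* is $\bar g=E(\hat g\mid\text{data})$, and

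$$R_T=E\|\hat g-g\|^2,\qquad R_F=E\|\bar g-g\|^2,$$

where $\|\cdot\|$ is the $L^2$ norm for the law of $X$. By Jensen's inequality, a lower bound on $R_F$ applies to an average of any finite number of such trees.

The case $s<n$ is the subagging of Bühlmann and Yu (2002). The case $s=n$ includes trees grown on bootstrap samples and refitted to the full sample. It also includes convex combinations of trees with data-dependent weights, if $\hat g$ is drawn according to those weights.

The closest earlier work is that of Arlot and Genuer (2014). For particular data-independent partitions with constant leaves, they found that the approximation error of the forest decays like the square of that of a tree, away from the boundary. Inequality (1) says that this gain is the largest possible, and it concerns the full prediction error. Breiman (2001) bounds the error of a forest from above, as do Vu and Watson (2026), who work with averages of projections.

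Lower bounds are known for nonadaptive forests (Lin and Jeon, 2006; Klusowski, 2021), for averages of certain randomly grown trees (*Refit or average?*, 2027), and for greedy methods on special interaction functions (Tan *et al.*, 2024). Tan *et al.* (2022) prove a curse of dimensionality for single trees with constant leaves whose partitions are chosen on a separate sample. To our knowledge, none of these results gives (1) or covers forests with arbitrary response-dependent splits.

We need some notation. Write $L=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the rule in Step 2, and all statements are for sufficiently large $n$. A box $t$ is a product of half-open intervals, with side lengths $w_j(t)$ and volume $|t|$. It contains $N_t$ observations from $S$. We write $P$ for integration against the law of $(X,Y)$, and $P_n$, $P_S$ for the empirical averages. Linear functions include a constant term.

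Put $\epsilon^\circ=\epsilon1\{|\epsilon|\le C_0L\}$, with $C_0$ so large that $\Pr(\epsilon\ne\epsilon^\circ)\le n^{-11}$ and $|E(\epsilon^\circ\mid X)|\le n^{-10}$. Let $\mathcal V$ be the span of all products of two, not necessarily distinct, of the functions $1,x_1,\dots,x_d,g,\epsilon^\circ$.

**Lemma 1.** *There is an event $\Omega$ of probability $1-O(n^{-10})$ on which $\epsilon_i=\epsilon_i^\circ$ for all $i$, and*

$$|(P'-P)(1_t\phi)|\le C\Big[\{P(1_t\phi^2)L/n\}^{1/2}+(L/n)\sup|1_t\phi|\Big] \tag{2}$$

*for $P'\in\{P_n,P_S\}$, all boxes $t$ and all $\phi\in\mathcal V$. Moreover:*

*(a) On $\Omega$, every box contains at most $C(n|t|+L)$ observations. Uniformly over boxes with $|t|\ge L^2/n$ and linear functions $q$, we have $P'(1_tq^2)=\{1+o(1)\}P(1_tq^2)$. In particular, $|t|\asymp N_t/n$ whenever $N_t\ge L^3$.*

*(b) On $\Omega$, the least squares fit in a leaf with $|t|\ge L^2/n$ is unique and bounded by $CL$.*

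*(c) Suppose that the partition and regressors are independent of the data and that all leaves have $|t|\ge L^2/n$. If $g^*$ is the $L^2(P)$ projection of $g$ on the leaf models, then $E\|\hat g-g^*\|^2\le C\,EK/n$.*

**Proof.** We use the following standard inequality. For a VC-subgraph class of functions bounded by one, with probability at least $1-n^{-10}$ every member $\psi$ satisfies

$$|(P_n-P)\psi|\le C\{(P\psi^2L/n)^{1/2}+L/n\},$$

where $C$ depends only on the VC index. It follows by applying Talagrand's inequality and the moment bound for VC classes (Giné and Nickl, 2016, Secs. 3.3, 3.5 and 3.6) to the subclasses $\{P\psi^2\le2^{-k}\}$. The functions $1_t\phi$ form a VC-subgraph class with index bounded in terms of $d$. Thus (2) follows by homogeneity.

Part (a) follows from (2) with $\phi=1$ and $\phi=q^2$, because $\sup_tq^2\le CP(1_tq^2)/|t|$. For (b), the fit $q$ satisfies $P_S(1_tq^2)\le P_S(1_tY^2)\le CL^2|t|$, and (a) applies.

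For (c), take an $L^2(P)$-orthonormal basis $\phi_k$ of a leaf model. On $\Omega$, its empirical Gram matrix is at least $I/2$. Hence the squared norm of $\hat g-g^*$ on the leaf is at most $4\sum_k[P_S\{\phi_k(Y-g^*)\}]^2$. Since $g^*$ is bounded, each of these averages has mean zero and variance at most $C/n$. The complement of $\Omega$ contributes $O(n^{-8})$. ∎

Any condition imposed below on the counts $N_t$ is allowed to fail on an event of probability $O(n^{-10})$, which we then remove from $\Omega$.

## 3. Linear model example

Randomly shifted regular grids are biased near the boundary (Arlot and Genuer, 2014). We avoid this by shifting in an angular scale. Write $x=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, and let $U$ be uniform on $[0,h)$. The *shifted grid of mesh $h$* cuts $(0,1]$ at the angles in $(U+h\mathbb Z)\cap[h,\pi-h]$.

An interval of this grid with central angle $\theta'$ has length of order $h\sin\theta'$, which is at least $ch^2$. Adjacent intervals have comparable lengths.

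If $\theta\notin[2h,\pi-2h]$, the interval containing $x$ has length $O(h^2)$, and such points $x$ form a set of length $O(h^2)$. Otherwise, the interval containing $x$ has midpoint and half-length

$$m=\tfrac12\{1-\cos(\theta+uh)\cos(h/2)\},\qquad w=\tfrac12\sin(\theta+uh)\sin(h/2), \tag{3}$$

where $u$ is uniform on $(-1/2,1/2)$.

Now take $s=n$ and $h=n^{-1/(5d)}$. Choose two regressors uniformly at random and use them in all leaves. Cut the other axes by independent shifted grids of mesh $h$. The resulting cells have volume at least $cn^{-2/5}$. Cut each of them along one regressor into equal pieces with volume in $[n^{-1/2},2n^{-1/2}]$.

**Theorem 1.** *Suppose that $d\ge3$, $X$ is uniform and $g$ is linear. On $\Omega$, the leaves of this tree contain between $\sqrt n/2$ and $3\sqrt n$ observations. With $\lambda=(1-2/d)h^2/6$,*

$$R_T/V=\{1+o(1)\}\lambda,\qquad R_F/V=\{1+o(1)\}\lambda^2 .$$

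**Proof.** The counts follow from Lemma 1(a). The projection $g^*$ is obtained from $g$ by replacing each variable other than the two regressors with the midpoint of its interval. Averaging (3) over $u$ gives

$$E(m)-\tfrac12=(x-\tfrac12)\frac{\sin h}{h}.$$

Each variable is replaced with probability $1-2/d$. Therefore, with $g_0=g-Pg$,

$$\|g-Eg^*-\lambda g_0\|=O(h^3),$$

where the main part of the remainder is an error of size $O(h^2)$ on a set of volume $O(h^2)$.

Since $g-g^*$ is orthogonal to $g^*$ and to constants,

$$E\|g-g^*\|^2=P\{g_0(g-Eg^*)\}=\lambda V+O(h^3).$$

Lemma 1(c) and Jensen's inequality give $E\|\bar g-Eg^*\|^2\le E\|\hat g-g^*\|^2\le Cn^{-1/2}=o(h^4)$. The triangle inequality completes the proof. ∎

## 4. Prediction accuracy

### 4.1. *Error at the training points*

Put $\Delta=\hat g-g$, $g_0=g-Pg$ and $\xi=\epsilon-g_0(X)$. Suppose that the truncation in Step 3 is inactive. The residual $\epsilon-\Delta$ is orthogonal in the sample to the shifted fit $g_0+\Delta$, however the tree was chosen. Expanding this relation gives

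$$P_S\Delta^2=P_S(\xi\Delta)+P_S(\epsilon g_0). \tag{4}$$

The left side is quadratic in the tree, but the right side is linear in it and so can be averaged. A population version of this observation underlies the fact that an average of calibrated forecasts is underconfident (Satopää and Ungar, 2015).

When $s=n$, (4) and the Cauchy–Schwarz inequality bound the error of the tree in terms of the error of the forest *at the training points*. This does not yet concern prediction, because a forest might follow the noise at those points and be accurate elsewhere. We exclude that possibility next.

### 4.2. *Error at new points*

Define a random signed measure on $Q$ by $\nu(\phi)=(P_n-P)(\xi\phi)$. We smooth it with the sparse-grid construction of Smolyak (1963). We then bound the smoothing error as in the Koksma–Hlawka inequality (Hlawka, 1961). Inequalities between vectors are coordinatewise.

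**Lemma 2.** *There is a function $G$, determined by the data, with $EG(x)=0$ and $E\int G^2dx\le C/L^2$, such that on $\Omega$ the signed measure $\tilde\nu=\nu-G\,dx$ satisfies*

$$\sup_z|\tilde\nu\{x:x\le z\}|\le CL^{2d+2}/n .$$

**Proof.** Let $A_k$ average a function on $(0,1]$ over dyadic intervals of length $2^{-k}$. Put $A_{-1}=0$ and $D_k=A_k-A_{k-1}$. Let $J$ be the largest integer with $2^J\le n/L^{d+2}$, and set

$$\Pi=\sum_{k_1+\dots+k_d\le J}D_{k_1}\otimes\dots\otimes D_{k_d}.$$

This is an orthogonal projection in $L^2(dx)$, of rank at most $(J+1)^d2^J\le Cn/L^2$.

Let $G=\sum_\psi\nu(\psi)\psi$, where $\psi$ runs over an orthonormal basis of step functions for its range. Each $\nu(\psi)$ has mean zero and variance at most $C/n$. This proves the assertions about $G$.

We have $\tilde\nu(\phi)=\nu\{(I-\Pi)\phi\}$. Telescoping over the coordinates gives the finite, pointwise identity

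$$I-\Pi=\sum_{l=1}^d\ \sum_{k_1+\dots+k_{l-1}\le J}D_{k_1}\otimes\dots\otimes D_{k_{l-1}}\otimes(I-A_{J-k_1-\dots-k_{l-1}})\otimes I\otimes\dots\otimes I .$$

In one dimension, $D_k1_{(0,z]}$ and $(I-A_k)1_{(0,z]}$ are bounded by one, and each vanishes outside an interval of length at most $2^{1-k}$. Thus $(I-\Pi)1\{x\le z\}$ is a sum of at most $CL^{d-1}$ functions. Each is bounded by one and vanishes outside a box of volume at most $2^{d-J}\le CL^{d+2}/n$.

On $\Omega$, such a box contains at most $CL^{d+2}$ observations, all with $|\xi_i|\le CL$. Each function therefore has $\nu$-integral at most $CL^{d+3}/n$ in absolute value. ∎

For a leaf $t$, let $M_t=\sup_t|\Delta|$. A general bounded tree has mixed variation of order $K$. The next lemma shows that a tree close to a Hölder function has much less, because neighboring leaves nearly cancel.

**Lemma 3.** *For every $b>0$, the following holds for all sufficiently large $a$. On $\Omega$, every tree with all $N_t\ge L^a$ can be written as $\hat g(x)=\mu\{z:z\ge x\}$, where $\mu$ is a signed measure and*

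$$\|\mu\|_{\rm TV}+\sum_tM_t^2\le L^{-b}\big(K+L^a+n\|\Delta\|^2\big).$$

**Proof.** Put $\sigma=L^{-b-1}$. Call a leaf *bad* if $M_t>\sigma$, and let $B$ be the number of bad leaves.

Rescale a bad leaf to the unit cube. By (A2) and Lemma 1(b), the rescaled $\Delta$ is $\alpha$-Hölder with constant $CL$. Hence $|\Delta|\ge\sigma/2$ on a fraction at least $c(\sigma/L)^{d/\alpha}$ of the leaf. Since $|t|\ge cL^a/n$,

$$B\le CL^{-a}\sigma^{-2}(L/\sigma)^{d/\alpha}\,n\|\Delta\|^2 . \tag{5}$$

Next we construct $\mu$. In one dimension,

$$1_{(l,r]}(x)=1\{x\le r\}-1\{x\le l\},$$

$$x1_{(l,r]}(x)=r1\{x\le r\}-l1\{x\le l\}-\int_l^r1\{x\le z\}\,dz .$$

Let $q_t$ be the fit in $t$. Taking products shows that $q_t1_t$ is represented on $\mathbb R^d$ by the measure

$$\mu_t=\sum_{p}\operatorname{sgn}(p)\,q_t(p)\,\delta_p-\sum_{j=1}^d\sum_{e\parallel j}\operatorname{sgn}(e)\,(\partial_jq_t)\,\ell_e .$$

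Here $p$ runs over the vertices of $t$, $e$ runs over its edges parallel to axis $j$, and $\ell_e$ is length measure on $e$. Each sign is $-1$ raised to the number of coordinates fixed at lower endpoints. Set $\mu=\sum_t\mu_t$.

A finite signed measure is determined by its values on the sets $\{z\ge x\}$. Apply this fact to the identities $\sum_t1_t=1_Q$ and $\sum_tx_j1_t=x_j1_Q$. It shows that the vertex signs sum to zero at every point other than a vertex of $Q$. It also shows that the edge signs sum to zero almost everywhere on each axis-parallel line that contains no edge of $Q$.

At each point other than a vertex of $Q$, we may therefore replace $q_t(p)$ by $q_t(p)-g(p)$. The atoms of $\mu$ have total variation at most

$$C\Big(1+\sum_tM_t\Big)\le C(1+\sigma K+LB).$$

Call a line *bad* if it contains an edge of $Q$ or of a bad leaf. The endpoints of edges divide the edge-covered parts of the other lines into at most $CK$ segments. At most $2^{d-1}$ edges cover any segment. On such a segment, the linear function $\sum\operatorname{sgn}(e)q_t=\sum\operatorname{sgn}(e)(q_t-g)$ is bounded by $C\sigma$. Its slope times the length of the segment is thus at most $C\sigma$ in absolute value. These lines contribute at most $C\sigma K$.

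There are at most $C(B+1)$ bad lines, and on them we treat each edge separately. The variation contributed by an edge $e$ of $t$ is the absolute change of $q_t$ along $e$. This is at most $2M_t+C\,\text{length}(e)^\alpha$. There are three cases.

- Edges of bad leaves contribute at most $CLB$ in all.
- Other edges of length at most $\sigma^{1/\alpha}$ contribute at most $C\sigma K$ in all.
- Each bad line carries at most $C\sigma^{-1/\alpha}$ remaining edges, and each contributes at most $C$.

Since also $\sum_tM_t^2\le\sigma K+CL^2B$, we obtain

$$\|\mu\|_{\rm TV}+\sum_tM_t^2\le C\sigma K+C(L^2+\sigma^{-1/\alpha})(B+1).$$

Insert (5) and take $a$ large. ∎

The following inequality allows any number of regressors in a leaf, including none. It places no upper limit on leaf sizes, so it also covers pruned trees.

**Theorem 2.** *Assume (A1)–(A3). For every $b>0$ and all sufficiently large $a$, every tree with all $N_t\ge L^a$ satisfies*

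$$R_T\le(1+C/L)\sqrt{VR_F}+r_n,\qquad r_n=\frac{EK+L^a}{nL^b}.$$

**Proof.** Apply Lemma 3 with $b+2d+3$ in place of $b$. The quantities averaged below have second moments $O(n^4)$, so the complement of $\Omega$ contributes $O(n^{-3})$ to their expectations.

By (2) with $\phi=(q_t-g)^2$, on $\Omega$ we have

$$|(P_S-P)(1_t\Delta^2)|\le P(1_t\Delta^2)/L+CL^2M_t^2/n .$$

Summing over leaves and using Lemma 3 gives

$$|EP_S\Delta^2-R_T|\le C(R_T+r_n)/L. \tag{6}$$

By Fubini's theorem, $\tilde\nu(\hat g)=\int\tilde\nu\{x\le z\}\,d\mu(z)$ on $\Omega$. Lemmas 2 and 3 then give

$$E|\tilde\nu(\hat g)|\le C(R_T+r_n)/L. \tag{7}$$

Given $S$, the observations outside $S$ are independent of $\Delta$. Hence $E(P_S-P)(\xi\Delta)=(n/s)E\nu(\Delta)$. Also $EP_S(\epsilon g_0)=0$ and $P(\xi\Delta)=-P(g_0\Delta)$. Taking expectations in (4) yields

$$EP_S\Delta^2=-EP\{g_0(\bar g-g)\}+(n/s)E\nu(\Delta)+O(n^{-3}). \tag{8}$$

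The first term on the right is at most $\sqrt{VR_F}$. For the second, write

$$\nu(\Delta)=\int G\Delta\,dx+\tilde\nu(\hat g)-\tilde\nu(g).$$

The last term has mean zero. Because $G$ is determined by the data,

$$E\int G\Delta\,dx=E\int G(\bar g-g)\,dx\le C\sqrt{R_F}/L .$$

Combining this with (6)–(8) and $n/s\le2$ gives

$$R_T\le(\sqrt V+C/L)\sqrt{R_F}+C(R_T+r_n)/L .$$

Since $V>0$, the theorem follows by rearranging. ∎

### 4.3. *Two regressors*

Theorem 2 gives the square law unless the error of the tree is far below the usual cost $K/n$ of fitting $K$ leaves. An algorithm might try to achieve this by placing splits where the noise cancels. We now show that two regressors defeat such an attempt.

Making three standardized noise sums smaller than $\eta$ has probability of order $\eta^3$. At that precision, a split offers only about $\eta^{-2}$ distinguishable positions. The same comparison explains why Brownian motion misses points in three dimensions. To use it, we must count trees without paying a factor $n$ for each split.

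**Lemma 4.** *Fix $0<c_1<c_2$. For $v>0$, $K\ge1$ and sufficiently small $\tau>0$, there is a nonrandom family of at most $(C/\tau)^K$ tree partitions with the following property. Every tree partition with $K$ leaves, all with volumes in $[c_1v,c_2v]$, can be matched leaf by leaf to a member of the family. The endpoints of matched leaves $t,t'$ differ by at most $C\tau w_j(t)$ in each direction $j$. The constant $C$ and the allowed range of $\tau$ depend only on $c_1,c_2,d$.*

**Proof.** Fix the shape of the binary tree and its split variables. There are at most $(4d)^K$ choices.

For a node $t$, put $u_j(t)=vw_j(t)/|t|$. This is at most $w_j(t)/c_1$. It does not decrease from parent to child, and it is unchanged in the direction of the split. We construct nodes $t'$ from the root downward, keeping their endpoints within $\tau u_j(t)$ of those of $t$.

Suppose that $t'$ has been constructed and that $t$ is split in direction $j$. Inherited endpoints remain accurate enough. For small $\tau$, the number $u'=u_j(t')$ is within a factor two of $u_j(t)$.

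Let $k_t$ be the smaller of the numbers of leaves in the two branches. The split lies within $c_2k_tu_j(t)$ of the corresponding end of $t$, and hence within $Ck_tu'$ of that end of $t'$. Round it to a grid of mesh $\tau u'/2$ in this range. There are at most $Ck_t/\tau$ choices, and the rounding error is at most $\tau u_j(t)$. The rounded split lies inside $t'$, because both true children have width at least $c_1u_j(t)$.

It remains to bound $\prod k_t$ over the internal nodes. We claim that it is at most $2^{K-1}/K$. This holds for $K=1$. If the root has branches with $k\le K-k$ leaves, induction bounds the product by

$$k\cdot\frac{2^{K-2}}{k(K-k)}\le\frac{2^{K-1}}K .$$

Multiplying the numbers of choices proves the lemma. ∎

**Theorem 3 (square law).** *Assume (A1)–(A3) and fix $\Lambda\ge1$. There is $a$ such that the following holds for every nonrandom $n_0$ with $L^a\le n_0\le n/L^a$. If every leaf has at least two regressors and $n_0\le N_t\le\Lambda n_0$, then, whatever the rule in Step 2,*

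$$R_T\ge\frac{c}{n_0L^2}\qquad\text{and}\qquad\frac{R_F}V\ge\Big(1-\frac CL\Big)\Big(\frac{R_T}V\Big)^2 .$$

The size condition holds with $\Lambda=2$ if each child must have $n_0$ observations and splitting continues as long as possible.

**Proof.** Take $a\ge7$ large enough for Theorem 2 with $b=3$.

Let $H_t$ be the hat matrix of leaf $t$, and let $W_t$ be the squared Euclidean norm of $H_t\epsilon$. At the sample points of the leaf, $\Delta=H_t\epsilon-(I-H_t)g$, and the two terms are orthogonal. Hence, on $\Omega$,

$$P_S\Delta^2\ge s^{-1}\sum_tW_t . \tag{9}$$

Put $\eta=c_0/L$, $\tau=\eta^2/L$ and $v=n_0/n$. The small constant $c_0$ will be chosen below, and the constants preceding that choice do not depend on it.

Suppose that $\Omega$ occurs and that some admissible tree with $K$ leaves has $\sum_tW_t\le\eta^2K$. Its leaves have volumes of order $v$, so Lemma 4 supplies matching leaves $t'$.

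For each leaf choose two of its regressors. Let $\Gamma_t(x)\in\mathbb R^3$ consist of the constant one and these two coordinates, rescaled to range over $(0,1]$ on $t'$. Its entries are bounded by two on $t\cup t'$. Define

$$Z_t=n_0^{-1/2}\sum_{i\in S,\,X_i\in t}\epsilon_i\Gamma_t(X_i),\qquad Z_t'=n_0^{-1/2}\sum_{i\in S,\,X_i\in t'}\epsilon_i\Gamma_t(X_i).$$

The entries of $\Gamma_t$ belong to the leaf model. Therefore $|Z_t|^2\le CW_t$ by the Cauchy–Schwarz inequality.

Each of $t\setminus t'$ and $t'\setminus t$ is a disjoint union of at most $2d$ boxes of volume at most $C\tau v$. Applying (2) to these boxes gives

$$|Z_t-Z'_t|\le C\{(\tau L)^{1/2}+L^2n_0^{-1/2}\}\le C\eta .$$

It follows that

$$\sum_t|Z_t'|^2\le C\eta^2K . \tag{10}$$

Now fix a member of the family whose leaves have volumes of order $v$, together with a pair of regressors for each leaf. Condition on $S$ and the predictors. We may assume that

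$$n_0^{-1}\sum_{i\in S,\,X_i\in t'}\Gamma_t(X_i)\Gamma_t(X_i)^T\ge cI$$

for every leaf. This condition involves no responses, and it holds on $\Omega$ by Lemma 1(a).

Rudelson and Vershynin (2015, Theorem 1.1) prove that if independent real variables have densities bounded by $M$, then every orthogonal projection of their vector on a $k$-dimensional subspace has density bounded by $(CM)^k$. Thus each $Z'_t$ has density at most $C$ in $\mathbb R^3$. The $Z_t'$ are conditionally independent, so their joint density is at most $C^K$.

The ball in $\mathbb R^{3K}$ described by (10) has volume at most $(C\eta^3)^K$. Summing over the family, the choices of regressors and $K$, the probability that $\Omega$ occurs and such a tree exists is at most

$$\sum_{K\ge1}(C\eta^3/\tau)^K=\sum_{K\ge1}(Cc_0)^K .$$

Choose $c_0$ so that this is at most $1/3$. Since $K\ge s/(\Lambda n_0)$, (9) gives $EP_S\Delta^2\ge c/(n_0L^2)$.

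Finally, $r_n\le C/(n_0L^3)$. Inequality (6) proves the first assertion. It follows that $r_n\le CR_T/L$, and Theorem 2 proves the second. ∎

The square law turns lower bounds for single trees into lower bounds for forests of any size.

**Corollary.** *Assume the conditions of Theorem 3, and suppose that every leaf has between two and $r$ regressors, where $r\le d$.*

*(a) If $g$ is linear with all slopes nonzero and $r<d$, then $R_F\ge c(nL^2)^{-4/(d-r+2)}$.*

*(b) If $g$ is twice continuously differentiable on the closed cube and none of the derivatives $\partial_jg$, $\partial_j^2g$ vanishes there, then $R_F\ge c(nL^2)^{-8/(2d-r+4)}$.*

**Proof.** Suppose that the $k$th derivative of a function is bounded away from zero on an interval of length $w$. Integrating its $k$th difference with step $w/(k+1)$ shows that its mean square is at least $cw^{2k}$.

On $\Omega$, apply this to $\Delta$ along lines within a leaf. Its mean square on $t$ is at least $cw_j(t)^2$ if $x_j$ is not a regressor. In case (b), it is also at least $cw_j(t)^4$ for every $j$.

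Multiplying the side lengths shows that this mean square is at least $c|t|^{2/D}$, where $D=d-r$ in (a) and $D=d-r/2$ in (b). By Theorem 3,

$$R_T\ge c\max\{(n_0/n)^{2/D},\,(n_0L^2)^{-1}\}\ge c(nL^2)^{-2/(D+2)} .$$

The square law completes the proof. ∎

For two-regressor forests, the exponent in (a) is $4/d$. Multiple linear regression attains exponent one on the same data.

## 5. Asymptotic behavior of shifted forests

We now show that squaring is not peculiar to linear functions. Constant-leaf Mondrian forests attain the minimax rate for up to two derivatives in the interior of the cube (Mourtada *et al.*, 2020). Higher orders have been obtained with signed combinations of forests (Cattaneo *et al.*, 2023). A plain average of linear leaves reaches four derivatives on the whole cube. Related gains from averaging are known for finite elements (Bramble and Schatz, 1977) and wavelets (Coifman and Donoho, 1995).

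Fix $1\le r\le d$, and take $s=n$ and $h=n^{-1/(8+2d-r)}$. Use the regressors $x_1,\dots,x_r$ in all leaves. Draw independent shifted grids, of mesh $h$ on these axes and of mesh $h^2$ on the others. Split nodes along grid lines, in any fixed order, as long as both children have volume at least $L^2/n$.

**Theorem 4.** *Suppose that $X$ is uniform, (A3) holds, and $g$ has four continuous derivatives on the closed cube. Then this forest satisfies*

$$R_F\le Cn^{-8/(8+2d-r)},$$

*where $C$ depends on $g$ only through its $C^4$ norm.*

For two regressors the rate is $n^{-4/(d+3)}$. For $r=d$ it is $n^{-8/(8+d)}$, the minimax rate for four derivatives (Stone, 1982).

**Proof.** We begin in one dimension. Let $\phi$ be one of $1,x,x^2,x^3$. On an interval with midpoint $m$ and half-length $w$, its constant and linear orthogonal components are

$$B_0\phi=\phi(m)+\phi''(m)w^2/6,\qquad B_1\phi=\{\phi'(m)+\phi'''w^2/10\}(x-m).$$

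For a shifted grid of mesh $h$, we claim that, uniformly in $x$,

$$E(\phi-B_0\phi)(x)=O(h^2),\qquad E(\phi-B_0\phi-B_1\phi)(x)=O(h^4). \tag{11}$$

If $\theta\notin[2h,\pi-2h]$, then $w=O(h^2)$ and both bounds hold before averaging.

Otherwise, substitute (3). Both expectations become smooth functions of $(\theta,h)$. They are even in $h$, because replacing $(h,u)$ by $(-h,-u)$ preserves $m$ and $w^2$. The first vanishes at $h=0$, which proves the first bound. For the second,

$$(\phi-B_0\phi-B_1\phi)(x)=\tfrac18\phi''(x)\,h^2\sin^2\theta\,(u^2-\tfrac1{12})+O(h^3).$$

The leading term has mean zero, and evenness removes the cubic term. This proves (11).

Let $\mathcal P$ be the projection on the leaf model over the cells of the full product grid. For a monomial $\prod_j\phi_j(x_j)$ of degree at most three, write

$$EB_0\phi_j=\phi_j-\beta_j,\qquad EB_1\phi_j=\beta_j-\gamma_j .$$

By (11), $\beta_j=O(h^2)$ and $\gamma_j=O(h^4)$ for $j\le r$, while $\beta_j=O(h^4)$ for $j>r$. Since the grids are independent,

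$$E\mathcal P\prod_j\phi_j=\prod_j(\phi_j-\beta_j)+\sum_{j\le r}(\beta_j-\gamma_j)\prod_{k\ne j}(\phi_k-\beta_k)=\prod_j\phi_j+O(h^4).$$

Cells have diameter $O(h)$, and $\mathcal P$ is bounded in the supremum norm on each cell. Replacing $g$ by its cubic Taylor polynomial at $x$ therefore gives

$$\sup_x|E\mathcal Pg(x)-g(x)|\le Ch^4 . \tag{12}$$

Next we account for the omitted splits. Suppose that a node spans at least two grid intervals in some direction. Because adjacent intervals have comparable lengths, some grid line leaves a fixed positive fraction of its volume on each side. A leaf that is not a single cell therefore has volume at most $CL^2/n$, and so does every cell within it.

There are of order $K_0=h^{-(2d-r)}=nh^8$ cells. A cell with central angles $\theta_j$ has volume of order $K_0^{-1}\prod_j\sin\theta_j$. If this volume is at most $CL^2/n$, then $\sin\theta_j\le h^{1/d}$ for some $j$. There are at most $Ch^{1/d}K_0$ such cells, so their total volume is at most $CL^2h^{8+1/d}=o(h^8)$.

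Outside these cells $g^*=\mathcal Pg$, and both functions are bounded. Hence $E\|g^*-\mathcal Pg\|^2=o(h^8)$. Lemma 1(c) gives $E\|\hat g-g^*\|^2\le CK_0/n=Ch^8$. These two bounds, (12) and Jensen's inequality yield $R_F\le Ch^8$. ∎

## 6. Conclusions

We asked how much accuracy is lost by displaying one tree instead of averaging many. Under the conditions of Theorem 3, the relative error of the tree is asymptotically at most the square root of that of the forest, and this bound is attained. Neither a better splitting rule nor a larger number of trees can widen the gap. Two regressors, the most that a contour plot can show, are already enough to stop a splitting rule from cancelling the noise by more than a logarithmic factor.

The results have limits. The dimension is fixed, and we have not optimized the power of $\log n$ required of the leaves. Trees with very unequal leaves, or with fewer than two regressors in some leaves, are covered only by Theorem 2. We do not know whether its remainder can be removed for them. We do not treat categorical predictors, fits weighted by bootstrap multiplicities, truncation to the range of the responses in a leaf, or boosting. Finally, although the relation between a forest and its own trees is sharp, we have not determined the best rate in $n$ that a forest with response-dependent splits can attain.

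## References

Arlot, S. and Genuer, R. (2014) Analysis of purely random forests bias. arXiv:1407.3939.

Bramble, J.H. and Schatz, A.H. (1977) Higher order local accuracy by averaging in the finite element method. *Mathematics of Computation*, **31**, 94–111.

Breiman, L. (1996) Bagging predictors. *Machine Learning*, **24**, 123–140.

Breiman, L. (2001) Random forests. *Machine Learning*, **45**, 5–32.

Bühlmann, P. and Yu, B. (2002) Analyzing bagging. *Annals of Statistics*, **30**, 927–961.

Cattaneo, M.D., Klusowski, J.M. and Underwood, W.G. (2023) Inference with Mondrian random forests. arXiv:2310.09702.

Coifman, R.R. and Donoho, D.L. (1995) Translation-invariant de-noising, in *Wavelets and Statistics*, Springer, New York, NY, pp. 125–150.

Giné, E. and Nickl, R. (2016) *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, New York, NY.

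Hlawka, E. (1961) Funktionen von beschränkter Variation in der Theorie der Gleichverteilung. *Annali di Matematica Pura ed Applicata*, **54**, 325–333.

Kim, H., Loh, W.-Y., Shih, Y.-S. and Chaudhuri, P. (2007) Visualizable and interpretable regression models with good prediction power. *IIE Transactions*, **39**, 565–579.

Klusowski, J.M. (2021) Sharp analysis of a simple model for random forests, in *Proceedings of AISTATS*. arXiv:1805.02587.

Lin, Y. and Jeon, Y. (2006) Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, **101**, 578–590.

Mourtada, J., Gaïffas, S. and Scornet, E. (2020) Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, **48**, 2253–2276.

*Refit or average? Joint and separate ridge fits on the same randomly grown trees* (2027). arXiv:2612.48316.

Rudelson, M. and Vershynin, R. (2015) Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, **2015**, 9594–9617.

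Satopää, V. and Ungar, L. (2015) Combining and extremizing real-valued forecasts. arXiv:1506.06405.

Smolyak, S.A. (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, **4**, 240–243.

Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040–1053.

Tan, Y.S., Agarwal, A. and Yu, B. (2022) A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds, in *Proceedings of AISTATS*. arXiv:2110.09626.

Tan, Y.S., Klusowski, J.M. and Balasubramanian, K. (2024) Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Vu, B.D. and Watson, D.S. (2026) Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.
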